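# Sharp step size conditions for the convergence criterion of an extragradient-like method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Ansari, Wong and Yao gave a necessary and sufficient criterion, tested along the iterates, for the strong convergence of an extragradient-like viscosity method with summable step sizes $\lambda_n$. We determine how far summability can be weakened for monotone Lipschitz variational inequalities in a Hilbert space. The answer depends on the algebraic codimension of the solution set. Suppose that $\lambda_n=O(\log^{-2}n)$, that $\lambda_n^2/\alpha_n\to\ell\in[0,\infty]$, where $\alpha_n$ is the viscosity weight, and that the predictor weight stays below half the corrector weight by a fixed margin. For a bounded solution set with more than one point, the criterion is valid for all problems with that solution set exactly in the following cases: $\ell=0$; $\ell<\infty$ and the codimension is finite; the codimension is at most one. Otherwise the criterion can be met while the iterates converge to a wrong solution or fail to converge in norm. Sufficient conditions are also given for the scheme with a fixed point step.

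**MSC:** 47H05; 47H09; 47J20; 47J25.

**Keywords:** extragradient-like approximation method, variational inequality, viscosity approximation, step size, codimension, strong convergence, counterexample

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a monotone Lipschitz mapping $A:C\to H$. The variational inequality problem VIP($A,C$) asks for a point

$$p\in C\quad\text{with}\quad\langle Ap,y-p\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\Omega$ for its solution set.

Korpelevich [1] solved (1.1) by the extragradient method, and Moudafi [2] used a contraction $f$ to select a fixed point of a nonexpansive mapping. Ceng and Yao [3] combined the two ideas. Ceng, Ansari, Wong and Yao [4] then added a mapping $S$ from the class of Sahu, Xu and Yao [5] and studied

$$\begin{cases}y_n=(1-\mu_n)x_n+\mu_nP_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n-\nu_n)x_n+\alpha_nf(y_n)+\beta_nt_n+\nu_nS^nt_n,\end{cases}\tag{1.2}$$

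with arbitrary $\mu_n\in[0,1]$ and with $\sum\lambda_n<\infty$. For $\nu_n=0$, their result [4, Corollary 3.1] says that $x_n$ converges to the point $q=P_\Omega f(q)$ if and only if

$$\{x_n\}\text{ is bounded}\quad\text{and}\quad\liminf_{n\to\infty}\langle Ax_n,y-x_n\rangle\ge0,\quad\forall y\in C.\tag{1.3}$$

They ask for boundedness of $\{Ax_n\}$, which is equivalent in their setting. Summability is a severe restriction: when $\nu_n=0$, it allows (1.3) to hold only if the fixed point of $f$ already solves (1.1) (Remark 3.1).

Several results suggest that larger steps are possible. The iterative regularization of Bakushinskii and Polyak [6] works with $\lambda_n^2=o(\alpha_n)$ and slowly varying parameters. Chen [7] obtained residual bounds for the anchored forward step with $\lambda_n^2/\alpha_n$ equal to a small constant tied to the Lipschitz constant. In continuous time, Cominetti, Peypouquet and Sorin [8] showed that the Tikhonov regularized flow converges to the least-norm solution as soon as all its weak cluster points are solutions. On the other hand, explicit steps amplify rotations, as in the example of Chidume and Mutangadura [9].

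The size of the solution set is known to matter for Fejér monotone sequences. Bauschke, Dao and Moursi [10, Theorem 2.8] proved that, in finite dimensions, such a sequence converges if it is asymptotically regular and the target set has codimension one. Arakcheev and Bauschke [11, Corollary 4.7] showed that its projection onto the closed affine hull has finite length if the target set has nonempty relative interior. The iterates (1.2) are not Fejér monotone, and the difficulty is that the usual error bound $O(\lambda_n^2)$ may be much larger than $\alpha_n$.

In this paper we find the step sizes for which (1.3) remains a valid criterion. For instance, take $\nu_n=\mu_n=0$, $\beta_n=1/2$, $\alpha_n=1/(n+1)$ and $\lambda_n=(n+1)^{-r}$ with $r>0$. Let $D$ be a bounded closed convex set with more than one point. Then the criterion is valid for all problems with $\Omega=D$ exactly in the following ranges.

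| Algebraic codimension of $D$ | Range of $r$ |
|---|---|
| $0$ or $1$ | $r>0$ |
| finite and at least $2$ | $r\ge1/2$ |
| infinite | $r>1/2$ |

The general statement is Corollary 3.1. We point out three features.

(i) The sufficiency of $\lambda_n^2=o(\alpha_n)$ is a standard estimate. To our knowledge, the other two positive results and both lower bounds are new.

(ii) No closure is taken in the codimension. The positive part of the unit ball of $\ell^2$ and the Hilbert cube both have empty interior and dense span. The former belongs to the first row and the latter to the last.

(iii) The classification concerns $\nu_n=0$. For the full scheme (1.2), Theorem 3.4 covers $\lambda_n^2=o(\alpha_n)$ in every Hilbert space and $\lambda_n^2=O(\alpha_n)$ in finite dimensions, provided the errors of $S$ are summable.

## 2. Preliminaries

From now on, $A$ is monotone and $L$-Lipschitz, $\Omega\ne\emptyset$, and $f:C\to C$ is a contraction with constant $\rho<1$. The metric projection onto a closed convex set $K$ is $P_K$, and $\Delta a_n=a_{n+1}-a_n$.

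We use the following standard facts [12–14].

- A point $p\in C$ lies in $\Omega$ if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$ (Minty's lemma).
- VIP($A,K$) has a solution for every nonempty compact convex $K\subset C$.
- If $N_C$ is the normal cone mapping, then $T=A+N_C$ is maximal monotone and $T^{-1}0=\Omega$. The resolvents $J_r=(\mathrm{Id}+rT)^{-1}$, $r>0$, are nonexpansive on $H$ and fix the points of $\Omega$.

The mapping $A$ is *paramonotone* [15] if $\langle Ax-Ay,x-y\rangle=0$ implies $Ax=Ay$.

**Definition 2.1.** For a nonempty convex set $D\subset H$, put
$$\operatorname{codim}D=\dim\big(H/\operatorname{span}(D-D)\big)\in\{0,1,\dots,\infty\},$$
where the span is algebraic. The interior of $D$ relative to its affine hull is $\operatorname{ri}D$.

**Definition 2.2.** [5] A mapping $S:C\to C$ is *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense*, where $0\le\kappa<1$, if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ such that, for all $x,y\in C$ and $n\ge1$,
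$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|x-S^nx-(y-S^ny)\|^2+c_n.\tag{2.1}$$

**Proposition 2.1.** [5, Lemmas 2.6 and 2.7, Propositions 3.1 and 3.2] *Let $S$ be uniformly continuous and satisfy* (2.1)*, and let $x_n,x_n'\in C$. Then $\operatorname{Fix}(S)$ is closed and convex. If $x_n-x_n'\to0$, then $S^nx_n-S^nx_n'\to0$. If $\Delta x_n\to0$ and $x_n-S^nx_n\to0$, then every weak cluster point of $\{x_n\}$ lies in $\operatorname{Fix}(S)$.*

Let $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For a nonnegative sequence $g$ and a finite interval $I$ of indices, write $g(I)=\sum_{n\in I}g_n$. Call $I$ a *window* if $\alpha(I)\le1$, and define
$$[g]=\lim_{N\to\infty}\sup\{g(I): I\text{ is a window},\ \min I\ge N\}.$$
Then $[g]=0$ if $g$ is summable or $g_n=o(\alpha_n)$, and $[g]<\infty$ if $g_n=O(\alpha_n)$. If $g_n/\alpha_n$ has a limit in $[0,\infty]$, that limit is $[g]$. A statement holds for *late* intervals if it holds whenever $\min I$ is large enough.

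**Lemma 2.1.** *Let $0<c\le1$, $e_n\ge0$, and $e_{n+1}\le(1-c\alpha_n)e_n+g_n$ for large $n$. If $[g]<\infty$, then $\{e_n\}$ is bounded. If $[g]=0$, then $e_n\to0$.*

*Proof.* Fix $G>[g]$. Cut a tail of the indices into consecutive windows with $\alpha(I)\ge1/2$ and $g(I)\le G$. If $I=[m,m')$ is one of them, then $e_{m'}\le\exp(-c/2)e_m+G$, and $e_n\le e_m+G$ on $I$. Hence $\limsup e_n\le G+G/(1-\exp(-c/2))$. □

**Lemma 2.2.** *Let $D$ be closed and convex, $0\in D$, and $Y=\operatorname{span}D$.*

(i) *If $\operatorname{codim}D<\infty$, then $Y$ is closed and there is $M$ such that*
$$\|P_Ya\|\le M\sup\{|\langle a,p\rangle|:p\in D,\ \|p\|\le1\},\quad\forall a\in H.$$

(ii) *If $D$ is bounded and $\operatorname{codim}D=\infty$, then for every $\varepsilon>0$ and every finite-dimensional subspace $G$ there is a unit vector $a\perp G$ with $\sup_{p\in D}|\langle a,p\rangle|\le\varepsilon$.*

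*Proof.* (i) Let $U$ be the closed unit ball, $K=(D\cap U)-(D\cap U)$, and $G$ an algebraic complement of $Y$. The set $K+(G\cap U)$ is weakly compact, convex, symmetric and absorbing. By Baire's theorem it contains some $rU$ with $r>0$. Since $Y\cap G=\{0\}$, we get $Y\cap rU=K\cap rU$. Both assertions follow.

(ii) Otherwise the support function of the weakly compact convex set $P_{G^\perp}(D-D)$ exceeds $\varepsilon$ on the unit sphere of $G^\perp$. By separation, this set contains a ball of $G^\perp$ about $0$. Then $H=Y+G$, a contradiction. □

The next lemma records the classical arguments of Orlicz and of Rademacher and Menshov.

**Lemma 2.3.** *Let $a_1,\dots,a_N\in H$ satisfy $\|\sum\sigma_na_n\|\le K$ for all $\sigma_n\in\{-1,0,1\}$.*

(i) *For disjoint sets $G_j$ of indices, $\sum_j\|\sum_{n\in G_j}a_n\|^2\le K^2$.*

(ii) *If $s_n=s_0+a_1+\dots+a_n$, then*
$$\sum_{n=1}^N\big|\|s_n\|^2-\|s_{n-1}\|^2\big|\le2K\|s_0\|+K^2(1+2\lceil\log_2N\rceil).$$

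*Proof.* For (i), average $\|\sum_j\pm\sum_{G_j}a_n\|^2$ over all signs. For suitable signs $\sigma_n$, the sum in (ii) equals
$$2\Big\langle s_0,\sum_n\sigma_na_n\Big\rangle+\sum_n\sigma_n\|a_n\|^2+2\sum_{j<n}\langle a_j,\sigma_na_n\rangle.$$
For each pair $j<n$, exactly one dyadic interval has $j$ in its left half and $n$ in its right half. By the Cauchy–Schwarz inequality and (i), each of the $\lceil\log_2N\rceil$ dyadic lengths contributes at most $K^2$ to $\sum_{j<n}$. □

## 3. Step size conditions and strong convergence results

Until Theorem 3.4 we take $\nu_n=0$, so that $x_1\in C$ and

$$\begin{cases}y_n=(1-\mu_n)x_n+\mu_nP_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(y_n)+\beta_nt_n.\end{cases}\tag{3.1}$$

The parameters always satisfy:

(C1) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $\mu_n\in[0,1]$, and $b\le\beta_n\le1-\alpha_n$ for some $b>0$;

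(C3) $\lambda_n\in(0,1)$ and $\lambda_n\to0$.

Put $\ell=[\lambda^2]$. In particular, $\sum\lambda_n^2<\infty$ implies $\ell=0$. Our first result needs neither monotonicity nor slow variation of the parameters.

**Theorem 3.1.** *Assume* (C1)–(C3) *and one of the following:*

(a) $\ell=0$;

(b) *$\ell<\infty$ and $\operatorname{codim}\Omega<\infty$;*

(c) *$\operatorname{codim}\Omega\le1$, and in addition $\lambda_n=O(\log^{-2}n)$ in the case where $\operatorname{codim}\Omega=1$ and $\operatorname{ri}\Omega=\emptyset$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ in* (3.1) *converge strongly to $q=P_\Omega f(q)$ if and only if* (1.3) *holds. In cases* (a) *and* (b)*, boundedness of $\{x_n\}$ is equivalent to boundedness of $\{Ax_n\}$.*

*Proof.* "Necessity". If $x_n\to q$, then $\langle Ax_n,y-x_n\rangle\to\langle Aq,y-q\rangle\ge0$.

"Sufficiency". Assume (1.3). Then $y_n$, $t_n$, $Ay_n$ and $f(y_n)$ are bounded. We consider only indices so large that $\lambda_nL\le1/2$. The constant $M$ may change from line to line. It never depends on $n$, on the interval considered, or on the number $\delta$ in Step 4. Put
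$$d_n=x_n-t_n,\qquad W_n=\langle Ay_n,d_n\rangle,\qquad g_n=\lambda_nW_n,\qquad h_n=\beta_n\lambda_n,\qquad\bar x_n=x_n-\beta_nd_n.$$
Note that $\|x_{n+1}-\bar x_n\|\le M\alpha_n$.

STEP 1. We claim that
$$\|y_n-t_n\|\le\|d_n\|\le M\lambda_n,\qquad\|d_n\|^2\le g_n\le M\lambda_n\|d_n\|,\tag{3.2}$$
$$\|t_n-p\|^2\le\|x_n-p\|^2+2g_n,\quad\forall p\in\Omega,\tag{3.3}$$
and that, whenever $w\in Tz$,
$$\|\bar x_n-z\|^2\le\|x_n-z\|^2-2h_n\langle w,x_n-z\rangle-\tfrac b2\|d_n\|^2+2\lambda_n^2\big(\|w\|+L\|y_n-z\|\big)^2.\tag{3.4}$$

Indeed, let $u_n=P_C(x_n-\lambda_nAx_n)$. Then $\|u_n-t_n\|\le\frac12\|x_n-u_n\|$, so $\|u_n-t_n\|\le\|d_n\|$, and hence $\|y_n-t_n\|\le\|d_n\|$. Also $\|d_n\|\le\lambda_n\|Ay_n\|$. The projection inequality reads $\langle d_n-\lambda_nAy_n,t_n-z\rangle\ge0$ for $z\in C$. Taking $z=x_n$ completes (3.2). For general $z\in C$ it gives
$$\|t_n-z\|^2\le\|x_n-z\|^2-\|d_n\|^2-2\lambda_n\langle Ay_n,t_n-z\rangle.\tag{3.5}$$

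The projection inequality for $u_n$ yields $\langle Ay_n,x_n-u_n\rangle\ge(\lambda_n^{-1}-L)\|x_n-u_n\|^2\ge0$. Therefore
$$\langle Ay_n,t_n-p\rangle=\langle Ay_n,y_n-p\rangle+\mu_n\langle Ay_n,x_n-u_n\rangle-W_n\ge-W_n,$$
which proves (3.3). If $w\in Tz$, then $\langle Az-w,t_n-z\rangle\ge0$, and monotonicity gives
$$\begin{aligned}\langle Ay_n,t_n-z\rangle&\ge\langle w,t_n-z\rangle+\langle Ay_n-Az,t_n-y_n\rangle\\&\ge\langle w,x_n-z\rangle-(\|w\|+L\|y_n-z\|)\|d_n\|.\end{aligned}$$
Insert this in (3.5). Young's inequality and convexity of $\|\cdot\|^2$ give (3.4).

STEP 2. We claim that $[g]=0$ implies $x_n\to q$. Indeed, $\langle Ay,y-x_n\rangle\ge\langle Ax_n,y-x_n\rangle$. By (1.3) and Minty's lemma, all weak cluster points of $\{x_n\}$ lie in $\Omega$. Thus $\limsup\langle f(q)-q,x_n-q\rangle\le0$. Using (3.3) and $y_n-x_n\to0$, we obtain
$$\begin{aligned}\|x_{n+1}-q\|^2&\le(1-\alpha_n-\beta_n)\|x_n-q\|^2+\beta_n\|t_n-q\|^2\\&\quad+\alpha_n\rho^2\|y_n-q\|^2+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle\\&\le(1-(1-\rho^2)\alpha_n)\|x_n-q\|^2+2g_n+o(\alpha_n).\end{aligned}$$
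Lemma 2.1 proves the claim. Since $g_n\le M\lambda_n^2$, case (a) follows.

In Steps 3–6 the codimension is finite. Translate so that $0\in\Omega$, with $0\in\operatorname{ri}\Omega$ if that set is nonempty. Write
$$x_n=s_n+v_n,\qquad s_n\in Y=\operatorname{span}\Omega,\qquad v_n\in Y^\perp.$$
Since $Y^\perp$ is finite-dimensional and all weak cluster points lie in $Y$, we have $v_n\to0$.

STEP 3. We claim that, for every window $I$ and all $\sigma_n\in\{-1,0,1\}$,
$$\sum_{n\in I}\big|\Delta\|x_n\|^2\big|+\Big\|\sum_{n\in I}\sigma_n\Delta s_n\Big\|\le M(1+g(I)).\tag{3.6}$$
Indeed, for $p\in\Omega$ with $\|p\|\le1$, inequality (3.3) gives
$$\Delta\|x_n-p\|^2\le2g_n+M\alpha_n.\tag{3.7}$$
The sum of these increments over $I$ is at least $-M$. So the sum of their absolute values is at most $M(1+g(I))$. Since $2\langle\Delta x_n,p\rangle=\Delta\|x_n\|^2-\Delta\|x_n-p\|^2$, the same bound holds for $\sum_I|\langle\Delta x_n,p\rangle|$. Now apply Lemma 2.2(i).

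STEP 4. We claim that $[g]=0$ in case (b). Here late windows satisfy $\sum_I\lambda_n^2\le\ell+1$, and so $g(I)\le M$. Fix $\delta\in(0,1)$. It suffices to prove
$$\sum_{n\in I}\|d_n\|^2\le M\delta^2\quad\text{for late }I\text{ with }\alpha(I)\le\delta.\tag{3.8}$$
Indeed, a late window splits into at most $2/\delta+1$ such intervals. Then (3.2) and the Cauchy–Schwarz inequality give $[g]\le M\sqrt\delta$.

Call an interval $G$ a *block* if $1\le h(G)\le2$. Every interval splits into consecutive blocks and a final remainder on which the $h_n$ sum to less than $1$. Split $I$ in this way and let $N=\lceil\delta^{-4}\rceil$. The first $N$ blocks, or all of $I$ if there are fewer, contribute at most $MN\max_I\lambda_n$ to (3.8). This is at most $\delta^2$ for late $I$, so we may assume that there are at least $N$ blocks.

For a block $G=[m,m')$ put $\eta(G)=\max_{m\le n\le m'}\|x_n-x_m\|$. By (3.6), Lemma 2.3(i) and $v_n\to0$, the numbers $\eta(G)^2+\alpha(G)$ sum to at most $M$ over the first $N$ blocks of a late $I$. Choose one of these blocks with $\eta(G)^2+\alpha(G)\le M\delta^4$.

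Put $z_m=J_1x_m$ and $w_m=x_m-z_m\in Tz_m$. Both have norm at most $M$. Summing (3.4) over $G$ gives
$$2\sum_{n\in G}h_n\langle w_m,x_n-z_m\rangle\le M\big(\eta(G)+\alpha(G)+\max_G\lambda_n\big).$$
The left side is at least $2\|w_m\|^2-M\eta(G)$. Hence $\|w_m\|\le M\delta$ for late $I$.

We now compare the iterates with an implicit scheme, in the spirit of Kobayashi [16]. For $n\ge m$ define
$$z_{n+1}=J_{h_n}z_n,\qquad w_{n+1}=\frac{z_n-z_{n+1}}{h_n}\in Tz_{n+1},\qquad R_n=\|x_n-z_n\|^2+\delta^2.$$
Monotonicity of $T$ gives $\langle w_n-w_{n+1},w_{n+1}\rangle\ge0$, so $\|w_n\|\le\|w_m\|\le M\delta$. For late $I$ we also have $\|y_n-z_{n+1}\|\le\|x_n-z_n\|+M\delta$. Moreover,
$$\|x_n-z_{n+1}\|^2-2h_n\langle w_{n+1},x_n-z_{n+1}\rangle\le\|x_n-z_n\|^2.$$
Thus (3.4) yields
$$\|\bar x_n-z_{n+1}\|^2+\delta^2\le(1+M\lambda_n^2)R_n-\tfrac b2\|d_n\|^2.$$
For $n\in I$ we have $\alpha_n\le\delta$. So replacing $\bar x_n$ by $x_{n+1}$ multiplies the left side by at most $1+M\alpha_n/\delta$, and
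$$R_{n+1}\le\exp\big(M(\lambda_n^2+\alpha_n/\delta)\big)R_n-\tfrac b2\|d_n\|^2.$$
The exponents sum to at most $M(\ell+2)$ over $I$, and $R_m\le M\delta^2$. Iterating from $m$ to the end of $I$ proves (3.8).

STEP 5. For an interval $I$, let $V(I)$ be the maximum of $\sum_j\|x_{n_{j+1}}-x_{n_j}\|^2$ over increasing sequences with $\min I\le n_j\le\max I+1$. We claim that every window satisfies
$$W(I)\le M\big(1+V(I)+g(I)\big).\tag{3.9}$$

Indeed, split $I$ as in Step 4. The first piece contributes at most $M$, because $W_n\le M\lambda_n$. Let $G$ be a block, $G'$ the next piece, and $G''=G\cup G'$. Let $K$ be the convex hull of the points $x_n,y_n,t_n,x_{n+1}$ with $n\in G''$, and let $\eta$ be its diameter. Take a solution $z$ of VIP($A,K$). Then $\varphi(x)=\langle Az,x-z\rangle$ is nonnegative on $K$. By (3.2),
$$|W_n-\langle Az,d_n\rangle|\le L\eta\sqrt{\lambda_nW_n}\le\tfrac12W_n+\tfrac12L^2\eta^2\lambda_n.\tag{3.10}$$
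Also $\beta_n\langle Az,d_n\rangle\le\varphi(x_n)-\varphi(x_{n+1})+M\alpha_n$. Summing from any $j\in G$ to the end of $G'$, we get
$$bW(G')\le2\varphi(x_j)+M\big(\eta^2+\alpha(G'')\big).\tag{3.11}$$

On the other hand, (3.5) and convexity give
$$2h_n\varphi(t_n)\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+2L\eta^2h_n+M\alpha_n.$$
Use $\varphi(x_n)=\varphi(t_n)+\langle Az,d_n\rangle$, inequality (3.10) and $1\le h(G)\le2$. This yields
$$\min_{j\in G}\varphi(x_j)\le\sum_{n\in G}h_n\varphi(x_n)\le M\big(\eta^2+\alpha(G)+g(G)\big).$$
Finally, (3.2) gives $\eta^2\le M(V(G'')+g(G''))$. Hence (3.11) implies
$$W(G')\le M\big(V(G'')+\alpha(G'')+g(G'')\big).$$
The intervals $G''$ form two families of disjoint intervals, so summation proves (3.9).

STEP 6. We claim that $[g]=0$ in case (c). First consider windows with $g(I)\le2$. If the codimension is zero, then $x_n=s_n$, and (3.6) and Lemma 2.3(i) give $V(I)\le M$.

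If the codimension is one, regard $v_n$ as a real number. For real $v,v'$ we have
$$\tfrac12(v-v')^2\le\big|v|v|-v'|v'|\big|\le|v^2-v'^2|+(v-v')^2.$$
So the component $v_n$ contributes at most $2\sum_I(|\Delta(v_n^2)|+|\Delta v_n|^2)$ to $V(I)$. Now $v_n^2=\|x_n\|^2-\|s_n\|^2$, and $\sum_I\|\Delta x_n\|^2\le M$ by (3.2). With (3.6) and Lemma 2.3(i), this gives
$$V(I)\le M+2\sum_{n\in I}\big|\Delta\|s_n\|^2\big|.$$
If $0\in\operatorname{ri}\Omega$, take $p=-r\Delta s_n/\|\Delta s_n\|$ in (3.7), for a fixed small $r>0$ (and $p=0$ if $\Delta s_n=0$). As in the finite-length result of [11], summation gives $\sum_I\|\Delta s_n\|\le M$, so $V(I)\le M$. If $\operatorname{ri}\Omega=\emptyset$, Lemma 2.3(ii) gives $V(I)\le M\log(2|I|)$.

Except in this last case, (3.9) shows that $g(I)\le M\max_I\lambda_n$. The proviso $g(I)\le2$ is automatic for late windows. Otherwise the shortest initial segment $I'$ with $g(I')>1$ would satisfy $g(I')\le2$ and contradict the estimate. Thus $[g]=0$.

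In the last case, the same argument and $\lambda_n=O(\log^{-2}n)$ give $g(I)\le M/\log m$ for windows $I\subset[m,m^2)$ with $m$ large. Cut an arbitrary window starting at $m$ at the points $m^{2^j}$. Then $g(I)\le M\sum_{j\ge0}2^{-j}/\log m$, so again $[g]=0$.

STEP 7. We claim that $\{x_n\}$ is bounded whenever $\ell<\infty$ and $\{Ax_n\}$ is bounded, without assuming (1.3). Indeed, $y_n-x_n$ and $Ay_n$ are then bounded, so (3.3) holds with $g_n\le M\lambda_n^2$. Also $\|f(y_n)-q\|^2\le\rho\|x_n-q\|^2+M$. Hence
$$\|x_{n+1}-q\|^2\le(1-(1-\rho)\alpha_n)\|x_n-q\|^2+M(\alpha_n+\lambda_n^2),$$
and Lemma 2.1 applies. The converse follows from Lipschitz continuity. □

**Remark 3.1.** Suppose $\sum\lambda_n<\infty$. Let $x_f$ be the fixed point of $f$ and $e_n=\|x_n-x_f\|$. Then (3.1) gives
$$e_{n+1}\le(1-(1-\rho)\alpha_n)e_n+M\lambda_n(1+e_n).$$
So $\{e_n\}$ is bounded, and $e_n\to0$ by Lemma 2.1. With summable steps, the limit of (3.1) therefore does not depend on $A$.

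We turn to the lower bounds. They hold for all parameter sequences that also satisfy

(C4) $\liminf_{n\to\infty}(\beta_n-2\mu_n)>0$,

and the mappings we construct depend on those sequences. The following lemma will be used to verify (1.3).

**Lemma 3.1.** *Let $C$ be bounded and $\alpha_n=o(\lambda_n)$. Let $K\subset H$ be nonempty, closed and convex, with $P_C(K)\subset K$, and let $c,\varepsilon>0$. Suppose that $\langle Ax,x-P_Kx\rangle\ge c$ for all $x\in C$ with $\operatorname{dist}(x,K)\ge\varepsilon$. Then $\limsup\operatorname{dist}(x_n,K)\le\varepsilon$.*

*Proof.* The function $Q=\operatorname{dist}(\cdot,K)^2$ is convex and is not increased by $P_C$. Hence $Q(t_n)\le\|x_n-\lambda_nAy_n-P_Kx_n\|^2$, and
$$Q(x_{n+1})\le Q(x_n)-2\beta_n\lambda_n\langle Ax_n,x_n-P_Kx_n\rangle+o(\lambda_n).$$
For large $n$, the value $Q(x_n)$ drops by at least $bc\lambda_n$ whenever it is at least $\varepsilon^2$. It never rises by more than $O(\lambda_n)$. Since $\sum\lambda_n=\infty$, the assertion follows. □

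In the first construction, the explicit step feeds a rotation transversal to the solution set. The damping that absorbs it pushes the iterates along the solution set faster than the viscosity term can correct them.

**Theorem 3.2.** *Assume* (C1)–(C4) *and $\alpha_n=o(\lambda_n^2)$. Let $D$ be bounded, closed and convex with $2\le\operatorname{codim}D<\infty$, and let $p\in D$. There are a bounded closed convex set $C\supsetneq D$ and a Lipschitz paramonotone mapping $A:C\to H$ with $\Omega=D$ that have the following property. For every constant contraction $f\equiv q\in D$ and every $x_1\in C\setminus D$,*
$$x_n\to p\qquad\text{and}\qquad Ax_n\to0.$$
*In particular,* (1.3) *holds, but the limit is not $q$ unless $q=p$.*

*Proof.* Translate so that $p=0$.

STEP 1. We construct the problem. Choose a plane $E\perp D$ and identify it with $\mathbb C$. Write $x=s+v$ with $s\in E^\perp$ and $v\in E$. Put
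$$C=\{s+v:s\in D,\ |v|\le1\},\qquad\Lambda=1+\sup_{s\in D}\|s\|^2,\qquad\tau(x)=\frac{|v|^2}{\Lambda-\|s\|^2}.$$
The function $\tau$ is convex where $\|s\|^2<\Lambda$, because $|v|^2/r$ is jointly convex and nonincreasing in $r>0$. On $C$ we have $0\le\tau\le|v|^2\le1$.

Choose a nonincreasing null sequence $\theta_n\in(0,1]$ with $\alpha_n=o(\theta_n\lambda_n^2)$, and define
$$\psi(t)=\frac12\int_0^t\min\big(\{1\}\cup\{\lambda_n^2:\theta_n\ge r\}\big)\,dr.$$
For $r>0$ the minimum is over a finite set. So $\psi$ is strictly increasing and Lipschitz, with $\psi(0)=0$, $\psi(1)\le1/2$ and $\psi(\theta_n)\le\lambda_n^2$. Set
$$a(x)=\frac{\psi(\tau(x))}{\Lambda-\|s\|^2},\qquad Ax=a(x)\tau(x)\,s+(a(x)+i)\,v.$$

Then $A$ is Lipschitz on $C$. It is the sum of the skew mapping $x\mapsto iv$ and the gradient of the convex function $\Phi(x)=\frac12\int_0^{\tau(x)}\psi$, so it is monotone.

If $\langle Ax-Ay,x-y\rangle=0$, then $\Phi$ is affine on $[x,y]$. Strict convexity of $\int_0^t\psi$ forces $\tau$ to equal a constant $\tau_0$ there. So $|v|^2+\tau_0\|s\|^2$ is constant on $[x,y]$. This implies $x=y$ or $x,y\in D$, and $A$ vanishes on $D$. Hence $A$ is paramonotone.

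Finally, $\langle Ax,x-P_Dx\rangle=a(x)|v|^2$ is bounded away from zero when $|v|$ is. Thus $\Omega=D$, and Lemma 3.1 gives $v_n\to0$, where $x_n=s_n+v_n$. Consequently $Ax_n\to0$.

STEP 2. We claim that $|v_n|^2\ge\theta_n/4$ for large $n$. Put $a_n=a(x_n)$ and $a_n'=a(y_n)$, both in $[0,1/2]$. Projection onto the unit disc multiplies a vector by a number in $(0,1]$. So the $E$-component of $y_n$ is $\xi_nv_n$, and $v_{n+1}=\zeta_nv_n$, where
$$\begin{aligned}\xi_n&=1-\mu_n+\mu_n\pi_n\big(1-\lambda_n(a_n+i)\big),\\ \zeta_n&=1-\alpha_n-\beta_n+\beta_n\pi_n'\big(1-\lambda_n(a_n'+i)\xi_n\big)\end{aligned}$$
with $\pi_n,\pi_n'\in(0,1]$. Since
$$\operatorname{Im}\zeta_n=-\beta_n\pi_n'\lambda_n\big(1-\mu_n+\mu_n\pi_n(1-\lambda_n(a_n+a_n'))\big)<0,$$
no $v_n$ vanishes.

For large $n$ we have $\pi_n=\pi_n'=1$. Thus $\xi_n,\zeta_n\to1$, and
$$\operatorname{Re}\zeta_n\ge1-\alpha_n-\lambda_na_n'-\beta_n\mu_n\lambda_n^2,\qquad\operatorname{Im}\zeta_n=-\beta_n\lambda_n(1+o(1)).$$
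Use $|\zeta|^2\ge2\operatorname{Re}\zeta-1+(\operatorname{Im}\zeta)^2$ and (C4). For some $c>0$ and all large $n$,
$$|v_{n+1}|^2\ge(1-2\lambda_na_n'+2c\lambda_n^2)|v_n|^2.\tag{3.12}$$

Let $n$ be large. If $|v_n|^2\le\theta_n/2$, then $\tau(y_n)\le\theta_n$. Hence $a_n'\le\lambda_n^2$ and $|v_{n+1}|^2\ge(1+c\lambda_n^2)|v_n|^2$. Since $\sum\lambda_n^2=\infty$, this alternative cannot hold for all large $n$. If $|v_n|^2>\theta_n/2$, then $|v_{n+1}|^2\ge\theta_n/4$. So the inequality $|v_n|^2\ge\theta_n/4$ is reached and then preserved.

STEP 3. We claim that $s_n\to0$. In both projections of (3.1), the $E^\perp$-component of the argument already lies in $[0,s_n]\subset D$. Therefore
$$s_{n+1}=(1-\alpha_n-k_n)s_n+\alpha_nq,\qquad k_n=\beta_n\lambda_na_n'\tau(y_n)\big(1-\mu_n\lambda_na_n\tau(x_n)\big)\in[0,\beta_n].$$
For some $c'>0$ and all large $n$, (3.12) and Step 2 give
$$k_n\ge2c'\lambda_na_n'|v_n|^2\ge c'\Big(|v_n|^2-|v_{n+1}|^2+\tfrac c2\theta_n\lambda_n^2\Big).$$
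Hence $e_n=\|s_n\|\exp(-c'|v_n|^2)$ satisfies
$$e_{n+1}\le\exp\big(-\tfrac12cc'\theta_n\lambda_n^2\big)e_n+\alpha_n\|q\|.$$
Since $\alpha_n=o(\theta_n\lambda_n^2)$, Lemma 2.1, with $\theta_n\lambda_n^2$ in place of $\alpha_n$, gives $e_n\to0$. □

When the codimension is infinite, there may be no direction orthogonal to $D$. We use infinitely many planes in which $D$ is very thin.

**Theorem 3.3.** *Assume* (C1)–(C4) *and $\alpha_n=O(\lambda_n^2)$. Let $D$ be nonempty, bounded, closed and convex with $\operatorname{codim}D=\infty$. There are a closed ball $C$, a monotone Lipschitz mapping $A:C\to H$ with $\Omega=D$, a constant contraction $f$ and a point $x_1\in C$ such that* (1.3) *holds but $\{x_n\}$ does not converge strongly.*

*Proof.* Assume $0\in D$. Take $f\equiv0$, and let $C$ be the ball about $0$ of radius $R=1+\sup_{p\in D}\|p\|$.

STEP 1. We construct a planar rotation that vanishes on a disc. Put $\chi(r)=\min\{1,\max\{0,r-1\}\}$, $B(0)=0$, and
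$$B(v)=\chi(|v|)^2\,iv+3\chi(|v|)\frac v{|v|},\qquad v\in\mathbb C\setminus\{0\}.$$
This mapping is Lipschitz, vanishes for $|v|\le1$, and satisfies $|B(v)-iv|\le5$. In the polar orthonormal frame, the symmetric part of its derivative is
$$\begin{pmatrix}3&r\chi\\ r\chi&3\chi/r\end{pmatrix}\quad(1<r<2),\qquad\begin{pmatrix}0&0\\0&3/r\end{pmatrix}\quad(r>2).$$
Both are positive semidefinite, since $r^3\chi\le8$ for $r\le2$. Hence $B$ is monotone.

STEP 2. We construct $A$. By (C4) and $\alpha_n=O(\lambda_n^2)$, we can fix $\omega>0$ so large that the nonzero numbers
$$\zeta_n^0=1-\alpha_n-\beta_n\mu_n\omega^2\lambda_n^2-i\beta_n\omega\lambda_n$$
satisfy $|\zeta_n^0|^2\ge1+\lambda_n^2$ for large $n$. Since $\sum\lambda_n^2=\infty$, there are $n_1<n_2<\cdots$ with $\prod_{n<n_j}|\zeta_n^0|\ge4^j$. Put $K=2+\omega+\omega^2$, and choose $\varepsilon_j>0$ with
$$\varepsilon_j\le K^{-n_j},\qquad\sum_{k>j}\varepsilon_k\le\varepsilon_j/j.$$

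By Lemma 2.2(ii), there are mutually orthogonal planes $E_j$ whose orthogonal projections $P_j$ satisfy $\|P_jp\|\le\varepsilon_j$ for all $p\in D$. Identify each $E_j$ with $\mathbb C$. Let $Z_j$ be the closed span of the $E_k$ with $k>j$, and put $D_j=D+Z_j$.

The sets $D_j$ are convex and decreasing, and they are closed because $D$ is weakly compact. Their intersection is $D$: if $x=p_j+z_j$ with $p_j\in D$ and $z_j\in Z_j$, then $z_j\rightharpoonup0$, so $p_j\rightharpoonup x$. Note also that $x-P_{D_j}x\perp Z_j$. Define on $H$
$$Ax=\omega\sum_{j}\varepsilon_jB(P_jx/\varepsilon_j)+\sum_j\varepsilon_j(x-P_{D_j}x).\tag{3.13}$$

The first series is orthogonal and $\sum\varepsilon_j<\infty$, so $A$ is well defined and Lipschitz. Every term is monotone and vanishes on $D$. Moreover, $\langle Ax,x\rangle\ge\sum_j\varepsilon_j\operatorname{dist}(x,D_j)^2$, which is positive off $D$. Thus $\Omega=D$.

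STEP 3. We claim that (1.3) holds for every $x_1$. Let $x\in C$, $z=P_{D_j}x$ and $r=\|x-z\|$. The terms of (3.13) with index at most $j$ vanish at $z$. The later terms of the first series are orthogonal to $x-z$, and those of the second have total norm at most $R\varepsilon_j/j$. Therefore
$$\langle Ax,x-z\rangle\ge\varepsilon_jr(r-R/j).$$
Since $P_C$ is radial and $0\in D_j$, Lemma 3.1 gives $\limsup_n\operatorname{dist}(x_n,D_j)\le2R/j$. The sets decrease, so $\operatorname{dist}(x_n,D_j)\to0$ for every $j$. In particular, $\limsup_n|P_jx_n|\le\varepsilon_j$.

It follows that each term of (3.13) tends to zero along $\{x_n\}$. The second series tends to zero in norm. The first tends to zero weakly, and its inner product with $x_n$ is
$$3\omega\sum_j\varepsilon_j\,\chi(|P_jx_n|/\varepsilon_j)\,|P_jx_n|,$$
which tends to zero by dominated convergence. Hence $\langle Ax_n,y-x_n\rangle\to0$ for every $y$.

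STEP 4. Choose $x_1\in C$ with $|P_jx_1|=2^{-j}$ for all $j$. We claim that $\limsup\|x_n\|=R$. On $C$ we have
$$|P_jAx-i\omega P_jx|\le(5\omega+2R)\varepsilon_j.$$
Let $\pi_n,\pi_n'\in(0,1]$ be the factors applied by the two radial projections in (3.1). Then
$$|P_jx_{n+1}-\zeta_nP_jx_n|\le M\varepsilon_j,$$
where $M$ is independent of $n$ and $j$, and
$$\zeta_n=1-\alpha_n-\beta_n+\beta_n\pi_n'(1-i\omega\lambda_n\xi_n),\qquad\xi_n=1-\mu_n+\mu_n\pi_n(1-i\omega\lambda_n).$$
The numbers $\zeta_n$ do not depend on $j$. They satisfy $|\zeta_n|\le K$, and they are nonzero because $\operatorname{Re}\xi_n>0$.

Suppose $\limsup\|x_n\|<R$. Then $\zeta_n=\zeta_n^0$ for all large $n$. So, for some $c>0$ and all large $j$,
$$|P_jx_{n_j}|\ge2^{-j}\prod_{n<n_j}|\zeta_n|-MK^{n_j}\varepsilon_j\ge c\,2^j-M.$$
This contradicts boundedness of $C$ and proves the claim. By Step 3, a strong limit would lie in $D$ and have norm at most $R-1$. So there is none. □

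Together, the three theorems give the classification.

**Corollary 3.1.** *Fix parameters satisfying* (C1)–(C4)*, with $\alpha_n>0$, $\lambda_n=O(\log^{-2}n)$ and $\lambda_n^2/\alpha_n\to\ell\in[0,\infty]$. Let $D\subset H$ be a bounded closed convex set with more than one point. The following are equivalent.*

(i) *For all $C$, $A$, $f$ and $x_1$ with $\Omega=D$, the sequence* (3.1) *converges strongly to $q=P_Df(q)$ if and only if* (1.3) *holds.*

(ii) *Either $\ell=0$; or $\ell<\infty$ and $\operatorname{codim}D<\infty$; or $\operatorname{codim}D\le1$.*

*Proof.* Theorem 3.1 shows that (ii) implies (i). If (ii) fails, then either $\ell=\infty$ and $2\le\operatorname{codim}D<\infty$, or $\ell>0$ and $\operatorname{codim}D=\infty$. Apply Theorem 3.2 with $p\ne q$, or Theorem 3.3, respectively. □

For paramonotone mappings we obtain a result with no condition on the iterates.

**Corollary 3.2.** *Assume* (C1)–(C3) *and $\alpha_n=o(\lambda_n)$. Let $C\subset\mathbb R^k$ be compact and convex, and let $A$ be Lipschitz and paramonotone. If $k\le2$ or $\lambda_n^2=O(\alpha_n)$, then $x_n\to q=P_\Omega f(q)$. If $k\ge3$,* (C4) *holds and $\alpha_n=o(\lambda_n^2)$, then this conclusion fails for some such problem.*

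*Proof.* Let $x\in C$, $p\in\Omega$ and $\langle Ax,x-p\rangle=0$. Monotonicity gives $\langle Ap,x-p\rangle=0$, and paramonotonicity gives $Ax=Ap$. Hence $x\in\Omega$. Thus $\langle Ax,x-P_\Omega x\rangle>0$ off $\Omega$.

By compactness and Lemma 3.1, $\operatorname{dist}(x_n,\Omega)\to0$, so (1.3) holds. This settles the case where $\Omega$ is a single point. Otherwise Theorem 3.1(b) or (c) applies. For the last assertion, take a segment for $D$ in Theorem 3.2. □

Finally, we restore the fixed point step. The assumption $\sum\nu_nc_n<\infty$ below is not listed in [4, Theorem 3.1], but it is used in Step 1 of the proof there.

**Theorem 3.4.** *Let $S:C\to C$ be uniformly continuous and satisfy* (2.1)*, and let $F=\operatorname{Fix}(S)\cap\Omega\ne\emptyset$. Assume* (C1)–(C3) *and*
$$\beta_n\ge\kappa,\qquad0\le\nu_n\le1-\alpha_n-\beta_n,\qquad\sum(\gamma_n+\nu_nc_n)<\infty.$$
*Suppose that $\ell=0$, or that $\ell<\infty$ and $\dim H<\infty$. Then the sequences $\{x_n\}$ and $\{y_n\}$ in* (1.2) *converge strongly to $q=P_Ff(q)$ if and only if* (1.3) *holds and $x_n-S^nx_n\to0$.*

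*Proof.* Necessity follows from continuity of $A$ and Proposition 2.1.

Conversely, (3.2), (3.3) and (3.5) hold as before. So $t_n-x_n\to0$, whence $S^nt_n-x_n\to0$ and $\Delta x_n\to0$. By Proposition 2.1 and Minty's lemma, all weak cluster points lie in $F$.

Put $\beta_n'=\beta_n+\nu_n$ and $t_n'=(\beta_nt_n+\nu_nS^nt_n)/\beta_n'$. The last line of (1.2) is that of (3.1) with $\beta_n',t_n'$ in place of $\beta_n,t_n$. Since $\beta_n/\beta_n'\ge\kappa$, expanding the square and using (2.1) gives
$$\|t_n'-p\|^2\le(1+\gamma_n)\|t_n-p\|^2+\nu_nc_n/b,\qquad p\in F.$$
So the replacement adds only a summable error to (3.3) for $p\in F$, and to (3.4) for $z\in F$ and $w=0$. The error is uniform on bounded subsets of $F$. Step 2 of Theorem 3.1 therefore shows again that $[g]=0$ implies $x_n\to q$. This settles $\ell=0$.

If $\dim H<\infty$, then $\operatorname{dist}(x_n,F)\to0$. Run the last part of Step 4 from $m=\min I$, with $z_n\equiv P_Fx_m$ and $w_n=0$. For late $I$ we have $R_m\le2\delta^2$, and the added errors total at most $\delta^2$. Thus (3.8) holds, and $[g]=0$ when $\ell<\infty$. □

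**Remark 3.2.** With $S=\mathrm{Id}$, scheme (1.2) is (3.1) with weight $\beta_n+\nu_n$. So, under (C4), the conclusion of Theorem 3.4 can fail in every dimension at least three when $\alpha_n=o(\lambda_n^2)$, and in infinite dimensions when $\alpha_n=O(\lambda_n^2)$.

**Remark 3.3.** The lower bounds need some restriction such as (C4). For $\mu_n=1$, Korpelevich's inequality gives (3.3) without the term $2g_n$, and the criterion is then valid under (C1)–(C3) alone. We do not classify the remaining choices of $\mu_n$. The condition $\lambda_n=O(\log^{-2}n)$ is used only for solution sets of codimension one with empty relative interior, and we do not know whether it is needed there.
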